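\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EK}{\mathbb{E}_{\pi(k|\mathcal{K})}}
\newcommand{\vb}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Two Experts Suffice:\\[.25em]
Combining Regret Bounds for\\[.25em]
Prediction with Expert Advice\\[.4em]
in a Changing Environment}

\vspace{1.5em}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\tableofcontents
\newpage

\section{Introduction}
In prediction with expert advice, a learner divides its weight over $K$ experts in each of $T$ rounds and tries to lose little more than any one of them. The difference is called the regret, and in the worst case it is of order $\sqrt{T\ln K}$. Many algorithms improve on this when the data are easy, for instance because the losses are small, predictable, or stochastic with a clear winner. Each kind of easiness comes with its own bound, and usually with its own algorithm.

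Such bounds are easily lost when algorithms are combined. Neuteboom \cite{Neu} observed that a standard meta algorithm for a changing environment erases the advantage of the Squint algorithm \cite{Squint}, and designed Squint-CE to keep it. Chen, Luo and Wei \cite{CLW} left open whether one algorithm can have both Squint's bound and their own bound, which depends on the squared losses of the expert we compare with. Behind both lies a general question: \emph{which data-dependent regret bounds can a single algorithm guarantee?}

We answer this question, up to a logarithmic factor, for all bounds that are computed from the data, apply from any starting round, and do not decrease when the interval of time is enlarged. The bound may be different for every expert and is otherwise arbitrary. The answer is that it suffices to check two experts at a time. Suppose that for any two experts and any number $b$, known in advance, the regret to both can be kept below $b$ for as long as both their bounds are below $b$. This is clearly necessary. Our main result, Theorem \ref{thm:main}, turns these strategies for pairs into one algorithm that meets all $K$ bounds at once, within a factor of order $\ln(KT)$. The reduction takes polynomial time, and a factor of order $\ln K$ is unavoidable. In particular, if any two of a list of guarantees can be combined, then all of them can.

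For a changing environment we prove two more theorems. Theorem \ref{thm:change} covers bounds whose square is superadditive in time, such as the square root of a sum. For these the factor drops to $\sqrt{\ln(KT)}$ in the main term, and the expert we compare with may change over time. Theorem \ref{thm:squint} shows that the guarantee of Squint-CE on every interval can be added to any algorithm, at a cost of $1$ in total loss. This solves the open problem of Chen, Luo and Wei. We also settle their other question, about bounds that hold with high probability, by confirming their conjecture.

Chapter \ref{sec:setting} gives the setting and the earlier work. Chapter \ref{sec:budgets} states the two reductions, and Chapter \ref{sec:proof} constructs and analyzes the algorithm. In Chapter \ref{sec:squint} we add Squint. Chapter \ref{sec:limits} contains the lower bounds, and Chapter \ref{sec:conclusion} concludes.

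\section{Prediction with Expert Advice}\label{sec:setting}

\subsection{Setting}
Let $K,T\geq2$ be known. In round $t$ the learner chooses a probability vector $\vb w_t$ on the experts, after which the environment reveals losses $\vb l_t\in[0,1]^K$. The environment may also reveal side information, both before and after the learner's choice. We call everything it reveals the \emph{data}. A \emph{strategy} maps the data seen so far to a probability vector. Our upper bounds hold for all data, so the environment may react to the learner.

We follow the notation of \cite{Neu}. For an interval $I=[I_1,I_2]$ of rounds, let
\[
r_t^k:=\vb w_t^\top\vb l_t-l_t^k,\qquad R_I^k:=\sum_{t\in I}r_t^k,\qquad V_I^k:=\sum_{t\in I}(r_t^k)^2 .
\]
Let $\pi$ be a prior that gives every expert positive weight. For a nonempty set $\cK$ of experts and any quantity $X^k$, we write $X^\cK:=\EK[X^k]$ for the average under $\pi$ conditioned on $\cK$. The exceptions are the logarithmic terms, such as
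\[
A^\cK:=\ln T-\ln\pi(\cK),
\]
which we define directly. The $k$'th unit vector is $\vb e_k$, and $x_+:=\max\{x,0\}$. We write $f\preccurlyeq g$ if $f\leq Cg$ for an absolute constant $C$. We make no attempt to optimize constants.

\subsection{Second-Order Bounds}\label{subsec:second}
Hedge \cite{Hedge} has regret $\preccurlyeq\sqrt{T\ln K}$. Gaillard, Stoltz and Van Erven \cite{GSE} replaced $T$ by $V_{[1,T]}^k$, and Squint \cite{Squint} also replaces $\ln K$ by $-\ln\pi(\cK)$, in both cases up to $\ln\ln T$ terms. These bounds give fast rates on stochastic data \cite{KGE}. Squint-CE \cite[Theorem 2]{Neu} guarantees, on every interval,
\begin{equation}\label{eq:SCE}
R_I^\cK\preccurlyeq\sqrt{V_I^\cK A^\cK\ln(|I|+2)}+A^\cK\ln(|I|+2).
\end{equation}

A second family of bounds goes back to Cesa-Bianchi, Mansour and Stoltz \cite{CMS}. Suppose that a hint $\vb m_t\in\mathbb R^K$ is revealed before round $t$ and a common shift $c_t\in\mathbb R$ after it. Let
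\begin{equation}\label{eq:Q}
Q_I^k:=\sum_{t\in I}(l_t^k-m_t^k-c_t)^2 .
\end{equation}
Obtaining regret of order $\sqrt{Q^k_{[1,T]}}$ for all $k$ at once was known as impossible tuning, because every expert calls for a different learning rate. For bounded hints and shifts, Chen, Luo and Wei \cite{CLW} achieved
\[
R_{[1,T]}^k\preccurlyeq\sqrt{Q_{[1,T]}^k\ln(KT)}+\ln(KT).
\]
They extended this to priors and to changing experts, and showed that it cannot hold on every interval separately. They close with two questions:
\begin{enumerate}
\item If the learner draws one expert per round, can the bound hold for the realized regret with high probability? They conjecture that it cannot.
\item Can $Q^k_{[1,T]}$ be replaced by $\min\{Q^k_{[1,T]},V^k_{[1,T]}\}$?
\end{enumerate}
Further bounds of these kinds continue to appear, each with its own analysis \cite{FHPQW,Luo,XWZZ}.

\subsection{Combining Bounds}
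Not all bounds can be combined. The shift $c_t=l_t^1$ with $\vb m_t=\vb 0$ gives logarithmic regret to expert 1, and $c_t=l_t^2$ gives logarithmic regret to expert 2, but no algorithm has both. Running Hedge on top of several algorithms does not help, as it adds a term of order $\sqrt T$.

Several special cases are understood. One can keep constant regret to one distinguished strategy together with a worst-case bound \cite{EKMW,SNL}, and Follow-the-Leader can be combined with Hedge \cite{FlipFlop}. Koolen \cite{Pareto} studied which constant, expert-dependent bounds are achievable. On unconstrained domains, Cutkosky \cite{Cut} combines algorithms by adding their outputs, provided that each has constant regret to the origin. The closest general result is that of Foster, Rakhlin and Sridharan \cite{FRS}. They use the minimax theorem to express the achievability of a bound as a martingale inequality over all experts together. Our criterion involves two experts at a time, and its proof is an explicit algorithm.

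\section{Regret Budgets}\label{sec:budgets}

\subsection{The Pair Condition}
We first say what we mean by a data-dependent bound.
\begin{definition}
A \emph{budget} assigns to every expert $k$ and interval $I$ a number $B_I^k\in[0,\infty]$, determined by the data up to the end of round $I_2$, such that $B_I^k\leq B_{I'}^k$ whenever $I\subseteq I'$. It is \emph{attainable} if for every round $s$ there is a strategy, playing from round $s$ on, that has $R_{[s,t]}^k\leq B_{[s,t]}^k$ for all $k$, all $t\geq s$ and all data.
\end{definition}
\noindent
Examples are $\sqrt{|I|}$, the square root of the loss of expert $k$ on $I$, and $\sqrt{Q_I^k}$. An assumption on the environment can be expressed by setting the budget to $\infty$ once the assumption fails.

\begin{definition}
A budget satisfies the \emph{pair condition at level $b$} if for all experts $j\neq k$ and every round $s$ there is a strategy, playing from round $s$ on, such that for all $t\geq s$ and all data
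\[
\max\big\{B_{[s,t]}^j,B_{[s,t]}^k\big\}\leq b
\quad\Longrightarrow\quad
\max\big\{R_{[s,t]}^j,R_{[s,t]}^k\big\}\leq b .
\]
We call it a \emph{pair strategy}. It may depend on $j$, $k$, $s$ and $b$, and it may put weight on any of the $K$ experts.
\end{definition}
\noindent
A pair strategy has no tuning problem, since it knows $b$ and owes the same guarantee to both experts.

\subsection{Main Results}
An attainable budget satisfies the pair condition at every level. Our main theorem is the converse.

\begin{theorem}\label{thm:main}
Let $B$ be a budget that satisfies the pair condition at the levels $b=1,2,4,\dots$ Then there is an algorithm such that for all experts $k$, all rounds $t\leq T$ and all data
\[
R_{[1,t]}^k\preccurlyeq\big(B_{[1,t]}^k+1\big)\ln(KT).
\]
\end{theorem}
\noindent
The algorithm can be started in any round. Hence, for an absolute constant $C$,
\[
B\text{ attainable}\ \Longrightarrow\ \text{pair condition}\ \Longrightarrow\ C(B+1)\ln(KT)\text{ attainable}.
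\]

For a changing environment we consider budgets with a \emph{superadditive square}. By this we mean that $(B_I^k)^2+(B_{I'}^k)^2\leq(B_{I\cup I'}^k)^2$ whenever $I'$ starts directly after $I$ ends. The three examples above have this property. For such budgets only the lowest level has to be checked.

\begin{theorem}\label{thm:change}
Let $B$ be a budget with a superadditive square that satisfies the pair condition at level $1$, and let $\pi$ be a prior. Then there is an algorithm such that for all data, all $t\leq T$, every partition of $[1,t]$ into intervals $I^{(1)},\dots,I^{(S)}$ and all sets $\cK_1,\dots,\cK_S$
\[
\sum_{i=1}^SR_{I^{(i)}}^{\cK_i}\preccurlyeq\sum_{i=1}^S\bigg(\sqrt{\E_{\pi(k|\cK_i)}\big[(B_{I^{(i)}}^k)^2\big]\,A^{\cK_i}}+A^{\cK_i}\bigg).
\]
\end{theorem}
\noindent
Both theorems use Algorithm \ref{alg:main}, which treats the budget and the pair strategies as black boxes. Per round it needs $O(K\ln T)$ evaluations of the budget, $O(K^2\ln T)$ steps of pair strategies and $O(K^3\ln^2T)$ arithmetic operations.

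\subsection{Two Applications}
The first application concerns the combination of guarantees.
\begin{corollary}\label{cor:combine}
Let $B(1),\dots,B(J)$ be budgets such that $\min\{B(h),B(h')\}$ is attainable for all $h,h'$. Then one algorithm guarantees, for all $k$ and $t$,
\[
R_{[1,t]}^k\preccurlyeq\Big(\min_hB_{[1,t]}^k(h)+1\Big)\ln(JKT).
\]
\end{corollary}
\begin{proof}[\textbf{Proof}]
Make $J$ copies of each expert and give copy $(k,h)$ the budget $B^k(h)$. A strategy that attains $\min\{B(h),B(h')\}$ is a pair strategy for $(j,h)$ and $(k,h')$ at every level. Apply Theorem \ref{thm:main} to the $JK$ copies.
\end{proof}

The second application shows how an elementary fact about two experts becomes a bound for many. Let $F_I^{jk}$ be the number of sign changes among the nonzero terms of $(l_t^j-l_t^k)_{t\in I}$.
\begin{corollary}
One algorithm guarantees $R_{[1,T]}^k\preccurlyeq\big(1+\max_jF_{[1,T]}^{jk}\big)\ln(KT)$ for all $k$.
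\end{corollary}
\begin{proof}[\textbf{Proof}]
Take $B_I^k=1+\max_jF_I^{jk}$. Of two experts, follow the one that was better the last time their losses differed, and either one before that. This picks the strictly worse expert only at the first difference and at sign changes. So the regret to both is at most $1+F_I^{jk}\leq B_I^k$.
\end{proof}
\noindent
This bound depends only on the order of the losses, which may all fluctuate by a constant amount in every round. Following the best expert of the previous round would instead pay for the sign changes of $k$ against all other experts together.

\section{From Two Experts to Many}\label{sec:proof}
The construction has three parts. First we pass to surrogate losses, for which we can enforce many second-order inequalities at once. Next we show that every pair strategy bounds the squared differences between its two experts, whatever budget it was designed for. Finally we average these bounds to find one probability vector whose surrogate loss stays close to that of every expert with a small budget.

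\subsection{Reduction to a Surrogate Task}
We use multiplicative bets as in Prod \cite{CMS} and coin betting \cite{OP}. We add them as in \cite{Cut}, and we handle negative weights by a variant of the constraint reduction of Cutkosky and Orabona \cite{CO}.

Call $\vb u\in\mathbb R^K$ a \emph{direction} if its coordinates sum to zero and $\|\vb u\|_1\leq2$. Suppose that before each round we are given a probability vector $\vb q_t$ and directions $\vb u_t^{f,k}$. Here $k$ ranges over the experts and $f$ over an index set of size $N\geq2$. Let
\[
\Gamma:=\big\{2^{-i}:i=2,\dots,\lceil\log_2T\rceil+2\big\}.
\]
For each $f$, $k$ and $\eta\in\Gamma$ we keep a wealth, starting at $W_0^{f,k,\eta}=0$. In round $t$ we set
\begin{equation}\label{eq:play}
\begin{gathered}
\widetilde W_t^{f,k,\eta}:=W_{t-1}^{f,k,\eta}+\frac{\pi(k)}{N|\Gamma|T},\qquad
\vb y_t:=\vb q_t-\sum_{f,k,\eta}\eta\,\widetilde W_t^{f,k,\eta}\,\vb u_t^{f,k},\\
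w_t^k:=\frac{(y_t^k)_+}{\sum_j(y_t^j)_+},\qquad \mu_t^k:=\mathbf 1\{y_t^k<0\}.
\end{gathered}
\end{equation}
The coordinates of $\vb y_t$ sum to $1$, so the denominator is at least $1$. After seeing the losses we define the \emph{surrogate losses} $\vb z_t\in[-1,1]^K$ and update the wealths:
\begin{equation}\label{eq:wealth}
\vb z_t:=\vb l_t-\boldsymbol\mu_t,\qquad
W_t^{f,k,\eta}:=\widetilde W_t^{f,k,\eta}\big(1+\eta\,\vb z_t^\top\vb u_t^{f,k}\big).
\end{equation}
Finally, let
\[
M_I^k:=\sum_{t\in I}\mu_t^k,\qquad \Lambda^\cK:=2\ln\frac{N|\Gamma|T(T+1)}{\pi(\cK)} .
\]
Since $N|\Gamma|(T+1)\geq12>e^2$, we have
\begin{equation}\label{eq:Lambda}
\Lambda^\cK\geq2A^\cK+4 .
\end{equation}

\begin{lemma}\label{lem:bet}
For all $t\leq T$,
\begin{equation}\label{eq:base}
\sum_{s=1}^t\vb w_s^\top\vb l_s\leq1+\sum_{s=1}^t\vb q_s^\top\vb z_s .
\end{equation}
Moreover, for all $f$, all intervals $I$, all sets $\cK$ and all $\eta\in(0,\frac14]$,
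\begin{equation}\label{eq:test}
\EK\Big[\sum_{t\in I}\vb z_t^\top\vb u_t^{f,k}\Big]\leq\frac{\Lambda^\cK}{\eta}+\eta\,\EK\Big[\sum_{t\in I}\big(\vb z_t^\top\vb u_t^{f,k}\big)^2\Big].
\end{equation}
\end{lemma}
\begin{proof}[\textbf{Proof}]
The factors in (\ref{eq:wealth}) are at least $\frac12$, so all wealths are nonnegative. Also
\[
\vb y_t^\top\vb z_t=\sum_{k:\,y_t^k\geq0}y_t^kl_t^k+\sum_{k:\,y_t^k<0}|y_t^k|(1-l_t^k)\geq\vb w_t^\top\vb l_t .
\]
Let $\Phi_t$ be the sum of all wealths. By (\ref{eq:play}) and (\ref{eq:wealth}) we have $\Phi_t-\Phi_{t-1}=\frac1T+(\vb q_t-\vb y_t)^\top\vb z_t$. Therefore
\[
0\leq\Phi_t\leq1+\sum_{s=1}^t\big(\vb q_s^\top\vb z_s-\vb w_s^\top\vb l_s\big)\leq1+T,
\]
which proves (\ref{eq:base}).

Now fix $f$, let $\eta\in\Gamma$ and write $X_t^k=\vb z_t^\top\vb u_t^{f,k}$. Keeping only the wealth that was added in round $I_1$ gives
\[
1+T\geq\sum_{k\in\cK}W_{I_2}^{f,k,\eta}\geq\frac{\pi(\cK)}{N|\Gamma|T}\,\EK\Big[\prod_{t\in I}(1+\eta X_t^k)\Big].
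\]
We have $1+x\geq e^{x-x^2}$ for $x\geq-\frac12$ \cite[Lemma 1]{CMS}. Together with Jensen's inequality this proves (\ref{eq:test}) for $\eta\in\Gamma$, with $\Lambda^\cK/2$ in place of $\Lambda^\cK$. For any other $\eta\geq\min\Gamma$, use the element of $\Gamma$ in $(\eta/2,\eta]$. If $\eta<\min\Gamma\leq\frac1{4T}$, then the left side of (\ref{eq:test}) is at most $2T\leq\Lambda^\cK/\eta$.
\end{proof}

Since $l_t^k=z_t^k+\mu_t^k$, inequality (\ref{eq:base}) implies that for every partition of $[1,t]$
\begin{equation}\label{eq:decomp}
\sum_{i=1}^SR_{I^{(i)}}^{\cK_i}\leq1+\sum_{i=1}^S\bigg(\sum_{s\in I^{(i)}}\big(\vb q_s^\top\vb z_s-z_s^{\cK_i}\big)-M_{I^{(i)}}^{\cK_i}\bigg).
\end{equation}
We will control the inner sums by (\ref{eq:test}) with the directions $\vb q_t-\vb e_k$. So our task is to choose $\vb q_t$ such that $\sum_t(\vb q_t^\top\vb z_t-z_t^k)^2$ is small. This sum is allowed to grow with $M_I^k$, because of the negative term in (\ref{eq:decomp}).

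\subsection{Every Pair Strategy Gives a Variance Bound}\label{subsec:pair}
In this section and the next we fix a level $b\geq1$ at which the pair condition holds, and we omit it from the notation.

For each expert $k$ we cut time into consecutive \emph{blocks}, the first of which starts in round 1. A block that starts in round $s$ ends with the first round $t$ for which $B_{[s,t]}^k>b$. Let $a_t^k=1$ if this happens in round $t$, and $a_t^k=0$ otherwise. Define
\[
n_I^k:=\sum_{t\in I}a_t^k,\qquad g_t^k:=\tfrac12\big(a_t^k+\mu_t^k/b\big)\in[0,1].
\]

For each pair $j\neq k$ we simulate pair strategies in consecutive \emph{runs}, again from round 1. Each run uses the pair strategy that starts in its first round. Let $\vb x_t$ be the probability vector it outputs in round $t$. For $i\in\{j,k\}$, let the \emph{slack} $\sigma_t^i$ be $b$ minus the regret to $i$ that the current run has accumulated before round $t$. In round $t$ the slack changes by
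\[
d_t^i:=l_t^i-\vb x_t^\top\vb l_t\in[-1,1].
\]
We end the run after round $t$ if $a_t^j+a_t^k\geq1$, or if the two updated slacks sum to at least $3b$.

Every run lies inside one block of $j$ and one block of $k$. So if $a_t^j=a_t^k=0$, then both budgets are at most $b$ on the run so far, and by the pair condition both updated slacks are nonnegative. A new run starts with both slacks equal to $b$. Hence, in every round,
\begin{equation}\label{eq:slack}
\sigma_t^j\geq0,\qquad\sigma_t^k\geq0,\qquad\sigma_t^j+\sigma_t^k<3b .
\end{equation}
Now define
\begin{equation}\label{eq:v}
\lambda_t^i:=8b-2\sigma_t^i\in[2b,8b],\qquad
\vb v_t^{jk}:=\sum_{i\in\{j,k\}}\frac{\lambda_t^i}{16b}\,(\vb e_i-\vb x_t).
\end{equation}
The vector $\vb v_t^{jk}$ is a direction, and it is known before the losses of round $t$. Finally, put
\[
\delta_t^i:=z_t^i-\vb x_t^\top\vb z_t,\qquad D_t^{jk}:=(\delta_t^j)^2+(\delta_t^k)^2 .
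\]
For $j=k$ we set $\vb v_t^{kk}=\vb 0$ and $D_t^{kk}=0$. The coefficients in (\ref{eq:v}) are at most $\frac12$, so for all $j$ and $k$
\begin{equation}\label{eq:Dcontrols}
\big(\vb z_t^\top\vb v_t^{jk}\big)^2\leq\tfrac12D_t^{jk},\qquad(z_t^j-z_t^k)^2\leq2D_t^{jk}.
\end{equation}

The next lemma is the central step. Up to a telescoping term and the costs $g_t^j$ and $g_t^k$, it bounds a second moment by $b$ times a first moment. This is the form of the Bernstein condition used in \cite{KGE}, but here it holds on every data sequence. The quadratic potential in the proof is in the spirit of pathwise martingale inequalities \cite{BS}.

\begin{lemma}\label{lem:pair}
For all $j,k$ there are numbers $\phi_t^{jk}\in[0,24b^2]$ such that in every round
\[
D_t^{jk}\leq32b\,\vb z_t^\top\vb v_t^{jk}+2\big(\phi_t^{jk}-\phi_{t+1}^{jk}\big)+128b^2\big(g_t^j+g_t^k\big).
\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
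For $j=k$ take $\phi_t^{kk}=0$. Otherwise, let all sums below range over $i\in\{j,k\}$, let $\psi(\sigma):=8b\sigma-\sigma^2$, and define
\[
\phi_t:=\sum_i\psi(\sigma_t^i),\qquad\phi_t^+:=\sum_i\psi(\sigma_t^i+d_t^i).
\]
By (\ref{eq:slack}) we have $\phi_t\in[0,24b^2]$. Expanding the squares gives
\begin{equation}\label{eq:expand}
\phi_t^+-\phi_t=\sum_i\big(\lambda_t^id_t^i-(d_t^i)^2\big).
\end{equation}
We compare $\phi_{t+1}$ with $\phi_t^+$ in three cases.
\begin{enumerate}
\item The run continues. Then $\phi_{t+1}=\phi_t^+$.
\item The run ends and $a_t^j=a_t^k=0$. The updated slacks are nonnegative and their sum $\Sigma$ lies in $[3b,3b+2]\subseteq[3b,5b]$. So $\phi_t^+\geq8b\Sigma-\Sigma^2\geq15b^2$, while $\phi_{t+1}=2\psi(b)=14b^2$.
\item We have $a_t^j+a_t^k\geq1$. By (\ref{eq:expand}), $\phi_t^+\geq-2(8b+1)\geq-18b^2$, and again $\phi_{t+1}=14b^2$.
\end{enumerate}
In all cases $\phi_{t+1}\leq\phi_t^++32b^2\sum_ia_t^i$. With (\ref{eq:expand}) this yields
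\begin{equation}\label{eq:dsq}
\sum_i(d_t^i)^2\leq\sum_i\lambda_t^id_t^i+\phi_t-\phi_{t+1}+32b^2\sum_ia_t^i .
\end{equation}

It remains to pass to the surrogate losses. Let $\nu:=\vb x_t^\top\boldsymbol\mu_t\in[0,1]$, so that $d_t^i=\delta_t^i+\mu_t^i-\nu$. Then
\[
(\delta_t^i)^2\leq2(d_t^i)^2+2\mu_t^i+2\nu,\qquad
2\lambda_t^id_t^i\leq2\lambda_t^i\delta_t^i+16b\mu_t^i-4b\nu .
\]
We combine these with twice (\ref{eq:dsq}). Since $b\geq1$, the total coefficient of $\nu$ is negative, and we obtain
\[
D_t^{jk}\leq2\sum_i\lambda_t^i\delta_t^i+2(\phi_t-\phi_{t+1})+\sum_i\big(18b\mu_t^i+64b^2a_t^i\big).
\]
The first term equals $32b\,\vb z_t^\top\vb v_t^{jk}$, and $18b\mu_t^i+64b^2a_t^i\leq128b^2g_t^i$.
\end{proof}

\subsection{Averaging over the Pairs}
Lemma \ref{lem:pair} is useful when $g_t^j$ is small. We therefore average it over $j$ with weights $\vb p_t$ that track the experts of small cost, using the Fixed Share update \cite{HW}. Let $\vb p_1=\pi$, let $\bar g_t:=\sum_jp_t^jg_t^j$, and set
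\begin{equation}\label{eq:share}
p_{t+1}^j:=\Big(1-\frac1T\Big)\frac{p_t^j(1-g_t^j/2)}{1-\bar g_t/2}+\frac{\pi(j)}T,
\qquad
\vb u_t^{b,k}:=\sum_jp_t^j\,\vb v_t^{jk}.
\end{equation}
The $\vb u_t^{b,k}$ are directions, and we include them in (\ref{eq:play}) with index $f=b$.

\begin{lemma}\label{lem:centre}
Let $C_0:=4800$. For all intervals $I$ and all sets $\cK$,
\[
\EK\Big[\sum_{t\in I}\big(\vb p_t^\top\vb z_t-z_t^k\big)^2\Big]\leq C_0\big(b^2\Lambda^\cK+b^2n_I^\cK+bM_I^\cK\big).
\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
Write $\bar G:=\sum_{t\in I}\bar g_t$ and $G^k:=\sum_{t\in I}g_t^k$. We first bound $\bar G$. We have $p_{I_1}^k\geq\pi(k)/T$ and $(1-\frac1T)^T\geq e^{-2}$. Also $e^{-g}\leq1-g/2\leq e^{-g/2}$ for $g\in[0,1]$. So (\ref{eq:share}) gives
\[
1\geq\sum_{k\in\cK}p_{I_2+1}^k\geq\frac{\pi(\cK)}T\,\EK\big[e^{-2-G^k+\bar G/2}\big].
\]
By Jensen's inequality and (\ref{eq:Lambda}),
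\begin{equation}\label{eq:Gbar}
\bar G\leq2A^\cK+4+2G^\cK\leq\Lambda^\cK+2G^\cK .
\end{equation}

Next we bound the movement of the weights. From $p_{t+1}^j\geq(1-\frac1T)(1-g_t^j/2)p_t^j$ we get
\[
\sum_j(p_{t+1}^j-p_t^j)_+=\sum_j(p_t^j-p_{t+1}^j)_+\leq\frac1T+\frac{\bar g_t}2 .
\]
Summation by parts and $\phi_t^{jk}\in[0,24b^2]$ now give, for every $k$,
\begin{align*}
\sum_j\sum_{t\in I}p_t^j\big(\phi_t^{jk}-\phi_{t+1}^{jk}\big)
&\leq24b^2\sum_j\Big(p_{I_1}^j+\sum_{t\in I}(p_{t+1}^j-p_t^j)_+\Big)\\
&\leq24b^2\big(2+\bar G/2\big).
\end{align*}

Let $\bar D:=\EK\big[\sum_{t\in I}\sum_jp_t^jD_t^{jk}\big]$. We multiply Lemma \ref{lem:pair} by $p_t^j$, sum over $j$ and $t\in I$, and average over $k$:
\[
\bar D\leq32b\,\EK\Big[\sum_{t\in I}\vb z_t^\top\vb u_t^{b,k}\Big]+b^2\big(96+152\bar G+128G^\cK\big).
\]
By Jensen's inequality and (\ref{eq:Dcontrols}), $(\vb z_t^\top\vb u_t^{b,k})^2\leq\frac12\sum_jp_t^jD_t^{jk}$. So (\ref{eq:test}) with $\eta=1/(32b)$ bounds the first term by $1024b^2\Lambda^\cK+\bar D/2$. Using (\ref{eq:Gbar}) and $\Lambda^\cK\geq4$, we find
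\[
\bar D/2\leq b^2\big(1200\Lambda^\cK+432G^\cK\big).
\]
By Jensen's inequality and (\ref{eq:Dcontrols}) once more, the left side in the lemma is at most $2\bar D$. Substituting $G^\cK=\frac12(n_I^\cK+M_I^\cK/b)$ finishes the proof.
\end{proof}

\subsection{The Algorithm}
We run the construction above at every level in a set $\cL=\{1,2,4,\dots,2^L\}$, and we now show the level as a superscript. One more family of directions, with index $f=0$, is given by $\vb q_t-\vb e_k$. Thus $N=|\cL|+1$. All levels share the same $\boldsymbol\mu_t$ and $\vb z_t$.

It remains to choose $\vb q_t$. Let $H:=800C_0$ and $\Lambda:=2\ln\big(N|\Gamma|T(T+1)K\big)$. We call expert $k$ \emph{$b$-calm after round $t$} if
\[
B_{[1,t]}^k\leq b\qquad\text{and}\qquad M_{[1,t]}^k\leq Hb\Lambda .
\]
After round $0$ every expert is calm at every level. We use the weights of the lowest level that still has a calm expert.

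\begin{algorithm}[!ht]
\caption{Combining pair strategies}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} a budget $B$, levels $\cL$, pair strategies for these levels, and a prior $\pi$.
\For{$t=1$ \textbf{to} $T$}
  \For{$b\in\cL$}
    \State Obtain $\vb x_t$ from the current run of every pair at level $b$
    \State Compute $\vb u_t^{b,k}$ for all $k$ by (\ref{eq:v}) and (\ref{eq:share})
  \EndFor
  \State $b_t\gets$ least $b\in\cL$ with a $b$-calm expert after round $t-1$, else $\max\cL$
  \State $\vb q_t\gets\vb p_t^{b_t}$ and $\vb u_t^{0,k}\gets\vb q_t-\vb e_k$ for all $k$
  \State Compute $\vb w_t$ and $\boldsymbol\mu_t$ by (\ref{eq:play}), play $\vb w_t$ and obtain $\vb l_t$
  \State Update the wealths by (\ref{eq:wealth})
  \State At every level, update the blocks, the runs and the weights (\ref{eq:share})
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
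We start with the changing environment, where one level is enough.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:change}}]
Run Algorithm \ref{alg:main} with $\cL=\{1\}$, so that $\vb q_t=\vb p_t^1$ and $\Lambda^\cK\preccurlyeq A^\cK$. Fix $I$ and $\cK$, and put $\omega:=\EK[(B_I^k)^2]$, which we may assume to be finite. If $n$ blocks of expert $k$ end in $I$, then the last $n-1$ of them are consecutive, lie inside $I$, and each have budget larger than $1$. By superadditivity $n_I^k\leq1+(B_I^k)^2$, so $n_I^\cK\leq1+\omega$.

Apply (\ref{eq:test}) with $f=0$, followed by Lemma \ref{lem:centre}. For every $\eta\leq1/C_0$,
\begin{align*}
\sum_{t\in I}\big(\vb q_t^\top\vb z_t-z_t^\cK\big)-M_I^\cK
&\leq\frac{\Lambda^\cK}\eta+\eta C_0\big(\Lambda^\cK+1+\omega+M_I^\cK\big)-M_I^\cK\\
&\leq\frac{\Lambda^\cK}\eta+\eta C_0\big(\Lambda^\cK+1+\omega\big).
\end{align*}
With $\eta=C_0^{-1}\sqrt{\Lambda^\cK/(\Lambda^\cK+1+\omega)}$, the right side is $\preccurlyeq\sqrt{\omega A^\cK}+A^\cK$. Inserting this in (\ref{eq:decomp}) for each interval of the partition proves the theorem.
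\end{proof}

For a general budget, the algorithm may be working at a level far below the budget of the expert we compare with. We bridge this gap one level at a time.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Replace $B$ by $\min\{B,T\}$. This preserves the pair condition, because nothing changes for $b<T$ and the regret never exceeds $T$. Run Algorithm \ref{alg:main} with the uniform prior and $L=\lceil\log_2T\rceil$. Then $\Lambda^{\{k\}}=\Lambda\preccurlyeq\ln(KT)$ for every $k$, and every expert is always calm at the top level. An expert that is $b$-calm after some round is also calm at all higher levels and after all earlier rounds. In particular, $1=b_1\leq b_2\leq\dots$

Write $\zeta_s^b:=(\vb p_s^b)^\top\vb z_s$. For a sequence $\xi$, let $\|\xi\|_t:=(\sum_{s\leq t}\xi_s^2)^{1/2}$. Put $\rho:=\sqrt{C_0(1+H)\Lambda}$. If expert $j$ is $b$-calm after round $t$, then none of its blocks at level $b$ has ended yet. So Lemma \ref{lem:centre} gives
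\begin{equation}\label{eq:calm}
\|\zeta^b-z^j\|_t\leq b\rho .
\end{equation}

Fix $k$ and $t$, and let $\beta$ be the least level at which $k$ is calm after round $t$. Then $b_s\leq\beta$ for all $s\leq t$. For each level $b<\beta$, let $t_b$ be the last round $s\leq t$ with $b_s\leq b$. Some expert $j$ is $b$-calm after round $t_b-1$, and hence also $2b$-calm. We apply (\ref{eq:calm}) to this expert at both levels, and bound the difference in round $t_b$ by $2$:
\[
\|\zeta^b-\zeta^{2b}\|_{t_b}\leq3b\rho+2\leq4b\rho .
\]
For $s\leq t$ we have the telescoping identity
\[
\vb q_s^\top\vb z_s-z_s^k=\zeta_s^\beta-z_s^k+\sum_{b\in\cL,\ b<\beta}\mathbf 1\{s\leq t_b\}\big(\zeta_s^b-\zeta_s^{2b}\big).
\]
The levels below $\beta$ sum to less than $\beta$. So the triangle inequality and (\ref{eq:calm}) yield
\[
\|\vb q^\top\vb z-z^k\|_t\leq\beta\rho+4\beta\rho=5\beta\rho .
\]
Now use (\ref{eq:decomp}) with $S=1$, and (\ref{eq:test}) with $f=0$ and $\eta=\sqrt\Lambda/(5\beta\rho)\leq\frac14$. This gives
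\[
R_{[1,t]}^k\leq1+10\beta\Lambda\sqrt{C_0(1+H)}-M_{[1,t]}^k\leq1+\tfrac12H\beta\Lambda-M_{[1,t]}^k ,
\]
where we used $400C_0(1+H)\leq H^2$. By the choice of $\beta$, one of three cases occurs.
\begin{enumerate}
\item $\beta=1$. Then $R_{[1,t]}^k\leq1+H\Lambda/2$.
\item $B_{[1,t]}^k>\beta/2$. Then $R_{[1,t]}^k\leq1+H\Lambda B_{[1,t]}^k$.
\item $M_{[1,t]}^k>H\beta\Lambda/2$. Then $R_{[1,t]}^k\leq1$.
\end{enumerate}
In each case $R_{[1,t]}^k\leq1+H\Lambda(B_{[1,t]}^k+1)$.
\end{proof}

\section{Adding Squint}\label{sec:squint}
The quantity $V_I^k$ depends on the learner's own weights, so Squint's bound is not a budget in our sense. We show that it can nevertheless be combined with every guarantee on the total loss.

\subsection{Squint on Top of Any Algorithm}
\begin{theorem}\label{thm:squint}
Let $\vb w_t^\circ$ be the weights of an arbitrary algorithm, and let $\pi$ be a prior. With $O(K\ln T)$ extra operations per round, one can compute weights $\vb w_t$ such that
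\[
\sum_{s=1}^t\vb w_s^\top\vb l_s\leq1+\sum_{s=1}^t(\vb w_s^\circ)^\top\vb l_s\qquad\text{for all }t\leq T,
\]
and such that for all intervals $I$ and all sets $\cK$
\begin{equation}\label{eq:interval}
R_I^\cK\leq3\sqrt{V_I^\cK\hat A^\cK}+8\hat A^\cK,\qquad
\hat A^\cK:=\ln\frac{|\Gamma|T(T+1)}{\pi(\cK)}\preccurlyeq A^\cK .
\end{equation}
Here $R_I^\cK$ and $V_I^\cK$ refer to $\vb w_t$.
\end{theorem}
\noindent
The bound (\ref{eq:interval}) is (\ref{eq:SCE}) without the factors $\ln(|I|+2)$. That improvement comes from the known device of starting a copy of every expert in every round \cite{LS}. The point of the theorem is that its two inequalities hold together.

We use the product form of Squint \cite{Squint} and give $\vb w_t^\circ$ a weight that is never updated. A fixed weight also appears in \cite{EKMW,SNL}. There the other weights are updated by comparison with the distinguished strategy. We compare with the learner itself, which is what produces $V_I^\cK$.

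\begin{proof}[\textbf{Proof of Theorem \ref{thm:squint}}]
For all $k$ and $\eta\in\Gamma$, let $U_0^{k,\eta}=0$ and
\[
\widetilde U_t^{k,\eta}:=U_{t-1}^{k,\eta}+\frac{\pi(k)}{|\Gamma|T},\qquad
\vb w_t:=\frac{\vb w_t^\circ+\sum_{k,\eta}\eta\,\widetilde U_t^{k,\eta}\vb e_k}{1+\sum_{k,\eta}\eta\,\widetilde U_t^{k,\eta}} .
\]
After the round, set $U_t^{k,\eta}:=\widetilde U_t^{k,\eta}(1+\eta r_t^k)\geq0$. The definition of $\vb w_t$ implies $\sum_{k,\eta}\eta\,\widetilde U_t^{k,\eta}r_t^k=(\vb w_t^\circ-\vb w_t)^\top\vb l_t$. Hence
\[
\sum_{k,\eta}U_t^{k,\eta}=\frac tT+\sum_{s=1}^t(\vb w_s^\circ-\vb w_s)^\top\vb l_s .
\]
The left side is nonnegative, which proves the first claim. The right side is at most $1+T$. As in the proof of Lemma \ref{lem:bet}, for every $\eta\in\Gamma$ we get
\[
1+T\geq\frac{\pi(\cK)}{|\Gamma|T}\,\EK\Big[\prod_{t\in I}(1+\eta r_t^k)\Big]\geq\frac{\pi(\cK)}{|\Gamma|T}\,e^{\eta R_I^\cK-\eta^2V_I^\cK}.
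\]
So $R_I^\cK\leq\hat A^\cK/\eta+\eta V_I^\cK$. If $V_I^\cK\leq16\hat A^\cK$, then $\eta=\frac14$ gives the bound $8\hat A^\cK$. Otherwise $\hat\eta:=\sqrt{\hat A^\cK/V_I^\cK}$ lies in $[T^{-1/2},\frac14]$, and the element of $\Gamma$ in $(\hat\eta/2,\hat\eta]$ gives the bound $3\sqrt{V_I^\cK\hat A^\cK}$.
\end{proof}

\subsection{Combining the Second-Order Bounds}
Applied to the algorithm of Chen, Luo and Wei, Theorem \ref{thm:squint} already answers their second question. With Theorem \ref{thm:change} we get a self-contained proof of a more general statement. Suppose that there are $J$ hint sequences $\vb m_t(1),\dots,\vb m_t(J)$ and one sequence of shifts $c_t$. Let $Q_I^k(h)$ be (\ref{eq:Q}) for hint sequence $h$.

\begin{corollary}\label{cor:CLW}
One algorithm satisfies (\ref{eq:interval}) on every interval and also, for every partition $I^{(1)},\dots,I^{(S)}$ of $[1,T]$ and all sets $\cK_i$,
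\[
\sum_{i=1}^SR_{I^{(i)}}^{\cK_i}\preccurlyeq\sum_{i=1}^S\bigg(\sqrt{\min_hQ_{I^{(i)}}^{\cK_i}(h)\,\big(A^{\cK_i}+\ln J\big)}+A^{\cK_i}+\ln J\bigg).
\]
In particular, with one hint sequence and the uniform prior, for all $k$,
\[
R_{[1,T]}^k\preccurlyeq\sqrt{\min\big\{Q_{[1,T]}^k,V_{[1,T]}^k\big\}\ln(KT)}+\ln(KT).
\]
\end{corollary}
\begin{proof}[\textbf{Proof}]
Make copies $(k,h)$ with prior $\pi(k)/J$ and budget $2\sqrt{Q_I^k(h)}$, whose square is additive. We check the pair condition at level 1 for $(j,h)$ and $(k,h')$, using optimistic gradient descent with step size 1 \cite{Chiang,RS}.

Let $\xi_t=l_t^j-l_t^k$ and $\hat\xi_t=m_t^j(h)-m_t^k(h')$, and let $\Pi$ be the projection onto $[0,1]$. Start with $\theta_s=\frac12$. Put weight $x_t=\Pi(\theta_t-\hat\xi_t)$ on the first copy and $1-x_t$ on the second, and set $\theta_{t+1}=\Pi(\theta_t-\xi_t)$. For $x^*\in\{0,1\}$ we have
\begin{align*}
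2\xi_t(\theta_{t+1}-x^*)&\leq(x^*-\theta_t)^2-(x^*-\theta_{t+1})^2-(\theta_{t+1}-\theta_t)^2,\\
2\hat\xi_t(x_t-\theta_{t+1})&\leq(\theta_{t+1}-\theta_t)^2-(\theta_{t+1}-x_t)^2,\\
2(\xi_t-\hat\xi_t)(x_t-\theta_{t+1})&\leq(\xi_t-\hat\xi_t)^2+(\theta_{t+1}-x_t)^2,
\end{align*}
where the first two lines follow from the optimality conditions of the projections. Adding these and summing over an interval $I$ that starts in round $s$, the regret to either copy is at most
\[
\frac18+\frac12\sum_{t\in I}(\xi_t-\hat\xi_t)^2\leq\frac18+Q_I^j(h)+Q_I^k(h').
\]
The shift $c_t$ cancels in $\xi_t-\hat\xi_t$, which gives the last step. If both budgets are at most 1, this is at most $\frac58$. Now apply Theorem \ref{thm:change} with the sets $\cK_i\times\{h_i\}$ for the best hints $h_i$, and then Theorem \ref{thm:squint} to the resulting algorithm.
\end{proof}

\section{Limits of the Results}\label{sec:limits}
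In this chapter we use that a sum $Z_n$ of $n$ independent fair signs satisfies $\E|Z_n|\geq\sqrt{n/3}$. This follows from H\"older's inequality and $\E Z_n^4\leq3n^2$.

\subsection{The Logarithmic Factor}
The usual price of having $K$ experts is a factor $\sqrt{\ln K}$. For general budgets it is $\ln K$.
\begin{proposition}\label{prop:log}
Let $K=2^d$ and $T=dn$. There is a budget that satisfies the pair condition at every level, such that every algorithm has, for some data and some $k$,
\[
B_{[1,T]}^k=\sqrt n\qquad\text{and}\qquad R_{[1,T]}^k\geq\tfrac14\sqrt n\,\log_2K .
\]
\end{proposition}
\noindent
For $n\leq K$ this matches Theorem \ref{thm:main} up to a constant.
\begin{proof}[\textbf{Proof}]
Identify the experts with $\{0,1\}^d$ and divide time into $d$ stages of $n$ rounds. Initially all experts are alive. In a round of stage $i$, the living experts with $i$'th bit 0 have a common loss $\varepsilon_t\in\{0,1\}$, the other living experts have loss $1-\varepsilon_t$, and the dead experts have loss 1. At the end of the stage, the half with the larger loss in that stage dies, with ties broken by a fixed rule. Let $B_I^k=\sqrt n$ if the losses up to round $I_2$ have this form, and $B_I^k=\infty$ otherwise.

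Two experts have equal losses until a stage in which both are alive and lie in different halves, if such a stage occurs. During what remains of that stage, run Hedge on the two, tuned for $n$ rounds. Its regret is at most $\sqrt n$ at all times. Afterwards follow the survivor of that stage, since the other has loss 1. So the pair condition holds for $b\geq\sqrt n$, and for smaller $b$ it is vacuous.

Now let the $\varepsilon_t$ be fair coins. Any algorithm has expected loss at least $n/2$ per stage. The final survivor has expected loss $(n-\E|Z_n|)/2$ per stage. So the expected regret to it is at least $d\sqrt{n/12}$.
\end{proof}

\subsection{The Assumptions}
The pair condition asks for a strategy from every starting round. Without this, the gap between two experts and $K$ experts can be linear in $K$.
\begin{proposition}
For $T=2K^3$ there is a set of loss sequences with the following properties. For any two experts, a strategy started in round 1 keeps the regret to both at most $\frac12$ at all times. Yet every algorithm has regret at least $(K-3)/6$ to some expert on one of these sequences.
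\end{proposition}
\begin{proof}[\textbf{Proof}]
Use $K$ stages of $2K^2$ rounds. All losses are $\frac12$, except that in stage $k$ expert $k$ has loss $(1-\varepsilon_t)/2$ with $\varepsilon_t=\pm1$, until the sum of these signs first reaches $-1$ or $K-1$. Follow $k$ in stage $k$ and $j$ in all other stages. The regret to both $j$ and $k$ is then never more than $\frac12$.

With fair signs, an unrestricted walk reaches $K-1$ first with probability $1/K$, and it stops after $K-1$ steps on average. By Markov's inequality, it reaches $K-1$ within its stage with probability at least $1/(2K)$. So some walk does so with probability at least $1-e^{-1/2}>\frac13$. Every algorithm has expected loss $T/2$. Hence its expected regret to the best expert is at least $\frac12\big(\frac13(K-1)-\frac23\big)$.
\end{proof}

Superadditivity cannot simply be dropped from Theorem \ref{thm:change} either, even if we allow further logarithmic factors. Take $K=2$ and $T=n^3$. Let the second expert have budget $n$ on every interval. Let the first have budget $0$ on intervals of length at most $n^2$, and budget $\infty$ on longer ones. Hedge tuned for $n^2$ rounds verifies the pair condition at every level. Cutting $[1,T]$ into $n$ pieces for the first expert, the conclusion of Theorem \ref{thm:change} would give regret $\preccurlyeq T^{1/3}\ln T$ to both experts. This is impossible for large $T$, since fair coins force regret of order $\sqrt T$.

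\subsection{Choosing the Bound per Interval}
Corollary \ref{cor:CLW} lets us measure a changing expert either by $V$ on all intervals of the partition or by $Q$ on all of them. We cannot choose between the two on each interval separately.

In this section and the next we take $K=2$, $l_t^1=\frac12$, $m_t^1=m_t^2=\frac12$ and $c_t=0$. Then $Q_I^1=0$ on every interval. After subtracting $\frac12$ from all losses, this is the setting of \cite{CLW} with signed losses and no hints.

\begin{proposition}
Let $T=n^3$ and $\gamma\geq1$. Suppose that an algorithm guarantees
\[
\sum_iR_{I^{(i)}}^{k_i}\leq\gamma\sum_i\Big(\sqrt{\min\big\{Q_{I^{(i)}}^{k_i},V_{I^{(i)}}^{k_i}\big\}}+1\Big)
\]
for all losses, all partitions of $[1,T]$ and all experts $k_i$. Then $\gamma\geq T^{1/6}/20$.
\end{proposition}
\begin{proof}[\textbf{Proof}]
Let the losses of expert 2 be independent Bernoulli variables with mean $\frac12-\Delta$, where $\Delta=1/(14\sqrt n)$. Let $X:=\E\sum_tw_t^1$. For $k=2$ we have $\E R_{[1,T]}^k=\Delta X$ and $\E V_{[1,T]}^k\leq X/4$. The guarantee for the trivial partition gives $\Delta X\leq\gamma(\sqrt X/2+1)$. Treating $X\geq4$ and $X<4$ separately, we find $\sqrt X\leq\gamma/\Delta$.

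Now cut time into $n^2$ intervals of length $n$ and take the better expert on each. By coupling with fair coins, the expected gain over expert 2 on one interval is at least $\frac14\E|Z_n|-n\Delta\geq\sqrt n/14$. So the left side of the guarantee has expectation at least $n^{5/2}/14$. On the right side we use $Q$ for expert 1 and $V$ for expert 2. By the Cauchy--Schwarz inequality, its expectation is at most $\gamma(n^2+n\sqrt X/2)$. Hence
\[
\tfrac1{14}n^{5/2}\leq\gamma n^2+7\gamma^2n^{3/2},
\]
which fails if $\gamma<\sqrt n/20$.
\end{proof}

\subsection{Bounds with High Probability}
Our theorems concern the loss $\vb w_t^\top\vb l_t$, which is the expected loss of a learner that draws an expert from $\vb w_t$. The last result shows that this restriction is needed. It confirms the conjecture in the first question of Section \ref{subsec:second}.

\begin{proposition}
Let $T\geq5$ and $\gamma\geq1$. Suppose that a learner picks one expert per round. Suppose also that for every fixed loss sequence, with probability at least $1-T^{-2}$, its realized regret on $[1,T]$ is at most $\gamma\big(\sqrt{Q_{[1,T]}^k}+1\big)$ for both $k$. Then $T^{1/4}\preccurlyeq\gamma$.
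\end{proposition}
\begin{proof}[\textbf{Proof}]
We may round $\gamma$ up to an integer. Setting all losses to $\frac12$ after round $t$ freezes the regret. So, by a union bound over $t$, with probability at least $1-1/T$ the realized regret to expert 1 is at most $\gamma$ after every round.

Let $n=C\gamma^2$ for a large absolute integer constant $C$, and let the losses of expert 2 be independent Bernoulli variables with mean $\frac12-\gamma/n$. The learner chooses before it sees the loss. So the losses in the rounds where it picks expert 2 form an initial segment of an independent sequence with this same law. By the Berry--Esseen theorem, for large $C$ the first $n$ terms of that sequence sum to more than $n/2+\gamma$ with probability at least $\frac13$. Hence, with probability at least $\frac13-\frac1T$, the learner picks expert 2 fewer than $n$ times, and then its total loss is at least $(T-n)/2$.

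By Chebyshev's inequality, expert 2 has total loss at most $T/2-\gamma T/n+2\sqrt T$ with probability at least $\frac{15}{16}$. Since $\frac13-\frac1T-\frac1{16}-T^{-2}>0$, these events and the guarantee for expert 2 can occur together. Therefore
\[
\frac T{C\gamma}\leq\frac{C\gamma^2}2+2\sqrt T+\gamma\Big(\frac{\sqrt T}2+1\Big).
\]
If $\gamma\leq T^{1/4}$, then the right side is $\preccurlyeq\gamma\sqrt T$, and so $\sqrt T\preccurlyeq\gamma^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We asked which data-dependent regret bounds one algorithm can guarantee. For budgets, this is decided by pairs of experts. The pair condition is necessary, and it implies
\[
R_{[1,t]}^k\preccurlyeq\big(B_{[1,t]}^k+1\big)\ln(KT)
\]
for all experts at once. The reason is Lemma \ref{lem:pair}: any restartable guarantee for two experts yields a second-order inequality, and such inequalities can be averaged.

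For budgets with a superadditive square, the result extends to changing experts and to priors. Moreover, every algorithm can be given the interval bound
\[
R_I^\cK\preccurlyeq\sqrt{V_I^\cK A^\cK}+A^\cK
\]
at a cost of $1$ in total loss. So a learner can keep the advantages of Squint in a changing environment without giving up any other guarantee on its total loss.

Three questions remain. We do not know whether $\ln(KT)$ in Theorem \ref{thm:main} can be replaced by $\ln K$. We have not characterized the bounds that can hold on all intervals simultaneously, nor the bounds that depend on the learner's own weights. Finally, the constants of Algorithm \ref{alg:main} are large and it simulates all pairs, so a practical version would need further work.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{BS} M.~Beiglb\"ock and P.~Siorpaes. Pathwise versions of the Burkholder--Davis--Gundy inequality. \emph{Bernoulli}, 21(1), 2015.

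\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem{CLW} L.~Chen, H.~Luo, and C.-Y.~Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021. arXiv:2102.01046.

\bibitem{Chiang} C.-K.~Chiang, T.~Yang, C.-J.~Lee, M.~Mahdavi, C.-J.~Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.

\bibitem{Cut} A.~Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019.

\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem{FlipFlop} S.~de Rooij, T.~van Erven, P.~Gr\"unwald, and W.~M.~Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 15, 2014.

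\bibitem{EKMW} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem{FRS} D.~J.~Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. In \emph{NIPS}, 2015.

\bibitem{FHPQW} Y.~Freund, N.~J.~A.~Harvey, V.~S.~Portella, Y.~Qi, and Y.-X.~Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

\bibitem{Hedge} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{GSE} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem{HW} M.~Herbster and M.~K.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2):151--178, 1998.

\bibitem{Pareto} W.~M.~Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.

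\bibitem{KGE} W.~M.~Koolen, P.~Gr\"unwald, and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In \emph{NIPS}, 2016.

\bibitem{Squint} W.~M.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem{Luo} H.~Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.

\bibitem{LS} H.~Luo and R.~E.~Schapire. Achieving all with no parameters: AdaNormalHedge. In \emph{COLT}, 2015.

\bibitem{Neu} T.~W.~H.~Neuteboom. Modifying Squint for prediction with expert advice in a changing environment. Bachelor thesis, Leiden University, 2020. arXiv:2209.06826.

\bibitem{OP} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NIPS}, 2016.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

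\bibitem{SNL} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{NIPS}, 2014.

\bibitem{XWZZ} Y.-F.~Xie, S.~Wang, P.~Zhao, and Z.-H.~Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

\end{thebibliography}

\end{document}
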